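# A short worst case analysis of rolling horizon Relax and Fix heuristics for the aggregated lot-sizing formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absi and van den Heuvel (2019) proved that rolling horizon Relax and Fix heuristics with a fixed window length have an unbounded worst case ratio on the aggregated formulation of uncapacitated lot-sizing, even with time-invariant parameters and a tight big M. We prove this by a single exchange argument. For $T$ periods and windows of at most $\ell$ periods, with any overlap, the argument gives the stronger lower bound $\frac{1}{25}\sqrt{T/\ell}$. A separate argument shows that this order is exact for time-invariant instances and windows of full length $\ell$.

**Keywords:** Lot-sizing; relax and fix heuristics; worst case analysis; exchange argument

## 1 Introduction

Production planning models are often too large to be solved to optimality by a Mixed Integer Programming (MIP) solver. A common remedy is the Relax and Fix heuristic. It moves a time window through the horizon and settles a few setup decisions at a time, representing the later periods by their linear relaxation.

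Absi and van den Heuvel (2019) showed that this method has no constant performance guarantee on the aggregated formulation of the uncapacitated single-item lot-sizing (ULS) problem. Their main result (Proposition 8 of their paper) holds for every fixed window length, with or without overlap, and uses only time-invariant parameters and a tight big M. Its proof determines the optimal solutions of the successive subproblems. This raises two questions. Can the result be obtained without solving the subproblems? How long must the window be to obtain a bounded ratio?

We answer the first question with one exchange, which shows that any solution with an early second setup can be improved. It proves that the ratio is unbounded for all window lengths $\ell=o(T)$. We then answer the second question for time-invariant instances.

Section 2 describes the heuristic and earlier work. Section 3 contains the complete proof of the main result. Section 4, which is not needed for that proof, gives the matching upper bound. Section 5 concludes.

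## 2 Relax and Fix heuristics for lot-sizing problems

### 2.1 The rolling horizon framework

Write $[a,b]=\{a,\ldots,b\}$, and consider a MIP with one binary variable $y_t$ for each period $t\in[1,T]$. A Relax and Fix heuristic with windows of length at most $\ell$ proceeds as follows.

**Step 0** Set $a=1$.

**Step 1** Choose a window $[a,b]$ with $a\le b\le\min\{a+\ell-1,T\}$. Find an optimal solution of the subproblem in which $y_t$ keeps its fixed value for $t<a$, is binary for $t\in[a,b]$, and is relaxed to $0\le y_t\le1$ for $t>b$.

**Step 2** If all $y_t$ are integer, fix them all and return this solution. Otherwise choose $e\in[a,b]$, fix $y_a,\ldots,y_e$ at their current values, set $a=e+1$ and go to Step 1.

Consecutive windows overlap when $e<b$. The choice of $e$ and the choice among optimal solutions are arbitrary throughout. We say that the windows have *full length* $\ell$ if always $b=\min\{a+\ell-1,T\}$.

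We denote the cost of the returned solution by $C^H$ and the optimal cost by $C^*$. The worst case ratio is the supremum of $C^H/C^*$ over the instances considered.

### 2.2 Literature review

Wolsey (1998) describes Relax and Fix for general MIP models, and Stadtler (2003) and Federgruen et al. (2007) develop related methods for capacitated lot-sizing. For the ULS problem, Bitran et al. (1984) bound the errors of several classical rules and of partitioning the horizon. Axsäter (1985) and Van den Heuvel and Wagelmans (2010) prove a lower bound of 2 on the worst case ratio for classes of online rules.

The closest work, and the only earlier proof of the main result that we know of, is Absi and van den Heuvel (2019). They take unit demands, unit holding costs and setup cost $T$. They express the cost of the relaxed periods through shortest paths and derive monotonicity and truncation properties. They then show that a window contains at most one setup, locate that setup, and compare the remaining candidates. This gives a ratio of $\Omega(\sqrt T/\ell^2)$, which is unbounded for fixed $\ell$ and for $\ell=T^\alpha$ with $\alpha<1/4$. Their concluding section states unboundedness for all window lengths below $\sqrt T$. Proposition 2 below covers all of these cases.

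We keep three of their ideas: using unit demands and holding costs, viewing a relaxed setup as a cost per unit, and comparing a long first order interval with an economic order quantity plan. We use none of their intermediate results. Moving production between periods is a standard technique, going back to Wagner and Whitin (1958). Our contribution is the particular exchange in Property 1, together with a setup cost that grows with the window length.

## 3 Analyzing the heuristic for the ULS problem

### 3.1 Preliminaries

Period $t$ has demand $d_t$, setup cost $f_t$, unit production cost $c_t$ and unit holding cost $h_t$. With production $x_t$, ending inventory $I_t$ and $I_0=0$, the aggregated formulation is

$$
\begin{aligned}
\min\quad&\sum_{t=1}^T(f_ty_t+c_tx_t+h_tI_t)\\
\text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t,&&t\in[1,T],\\
&x_t\le M_ty_t,&&t\in[1,T],\\
&x_t,I_t\ge0,\quad y_t\in\{0,1\},&&t\in[1,T].
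\end{aligned}
$$

We allow any constants $M_t\ge\sum_{i=t}^Td_i$. The big M is *tight* when equality holds.

We consider instances with $d_t=h_t=1$, $c_t=0$ and $f_t=f$. Every feasible solution of a subproblem has $y_1=1$, because $d_1>0$ and $y_1$ is never relaxed. Since holding stock is costly, an optimal solution produces exactly the total demand. Hence we can assign each unit produced, first in first out, to the demand that it serves. Units may be divided.

Suppose that we move units to other production periods, never later than the periods they serve. Inventories stay nonnegative, and $x_t\le T-t+1\le M_t$ holds automatically. The move is therefore feasible if each receiving period has $y_t=1$, or is relaxed and is given the value $y_t=x_t/M_t$. In the latter case, each unit received adds at most $f/M_t$ to the setup costs.

### 3.2 The exchange argument

Let $\ell\le T/3$, and set
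$$f=\frac{\ell T}{3},\qquad m=\left\lceil \frac T3\right\rceil .$$

**Property 1** *On this instance, a Relax and Fix heuristic with windows of length at most $\ell$ places no setup in $[2,m]$.*

**Proof** Suppose that $y_p$ is fixed to 1 for some $p\in[2,m]$, and consider the optimal subproblem solution in the iteration where this happens. Let $q=p+\ell$. From $p-1<T/3$ and $\ell\le T/3$ we get $T-q+1>T/3$, so $q\le T$ and $M_q>T/3$. The window starts no later than $p$, so $y_q$ is relaxed.

Cancel the setup in period $p$, which saves $f$, and move its production as follows.

- Units serving $[p,q-1]$ move to period 1. There are at most $\ell$ of them and each is held $p-1$ periods longer. The extra cost is at most $\ell(p-1)<f$.
- Units serving $[q,T]$ move to period $q$. Each saves $\ell$ in holding costs and adds at most $f/M_q<\ell$ in setup costs. There is no extra cost.

The new solution is feasible for the same subproblem and strictly cheaper, a contradiction. □

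### 3.3 The worst case result

By Property 1, period 1 serves all demand in $[1,m]$. As $f\ge T/3\ge m/2$, we have
$$C^H\ge f+\frac{m(m-1)}2\ge\frac{m^2}2\ge\frac{T^2}{18}.$$

Now consider the plan that produces every $\lceil\sqrt f\,\rceil$ periods, starting in period 1. It has at most $T/\sqrt f+1$ setups, and its inventory never exceeds $\sqrt f$. As $\sqrt f\le T/3$, we have
$$C^*\le f+2T\sqrt f\le\tfrac73\,T\sqrt f .$$

Dividing the two bounds gives
$$\frac{C^H}{C^*}\ge\frac{T}{42\sqrt f}=\frac{\sqrt3}{42}\sqrt{\frac T\ell}\ge\frac1{25}\sqrt{\frac T\ell}.$$

If $\ell>T/3$, the last expression is below 1 and the bound holds trivially. We have proved the main result.

**Proposition 2** *For all $1\le\ell\le T$ there is a $T$-period ULS instance with time-invariant costs and demands on which every Relax and Fix heuristic of Section 2.1 with windows of length at most $\ell$, applied to the aggregated formulation with a tight or larger big M, satisfies*
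$$\frac{C^H}{C^*}\ge\frac1{25}\sqrt{\frac T\ell}.$$
*In particular, whatever the overlap, the worst case ratio is unbounded for every fixed $\ell$, and more generally whenever $\ell=o(T)$.*

This contains Propositions 5–8 of Absi and van den Heuvel (2019), as well as their extensions to overlapping and growing windows.

## 4 Observations on the tightness of the bound

We now show that the short proof loses only a constant factor. Assume that the windows have full length $\ell$ and that the parameters $f,h,d>0$ and $c\ge0$ are time-invariant. Production costs add the same constant to all solutions without surplus, which can only lower the ratio. So we may take $c=0$ and, after scaling, $d=h=1$.

If $f<1$, opening a missing setup always pays, so both the heuristic and the optimal plan produce in every period. Assume therefore that $f\ge1$. Let $r=\lfloor\sqrt f\rfloor+1$, so that $f<r^2$ and $r\le2\sqrt f$, and let $g=f/\ell+2r$.

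**Property 3** *An optimal solution of the subproblem with window $[a,b]$ satisfies the following.*

*(i) We have $x_p<2r$ for all $p\ge a$, and no $2r$ consecutive periods of $[a,T]$ all have $y_t=0$.*

*(ii) If the window has $\ell$ periods, $a>1$, and the last setup $i$ before $a$ satisfies $a-i>g$, then $y_a=1$.*

**Proof** (i) For $p\ge a$, fewer than $r$ units produced in $[1,p]$ serve periods from $p+r$ onwards. Otherwise, setting $y_{p+r}=1$ and producing them there would save at least $r^2-f>0$. At most $r$ units serve $[p,p+r-1]$, so $x_p<2r$. Moreover, if $y_t=0$ throughout $[p,p+2r-1]$, then the $r$ units serving $[p+r,p+2r-1]$ are produced before $p$, which we have just excluded.

(ii) If the window has no setup, opening one in $a$ saves at least $\ell(a-i)-f>0$. If its first setup is in $p>a$, move that setup and its production to $p-1$, and produce the demand of period $p-1$ there too. This costs $x_p<2r$ and saves at least $p-1-i\ge a-i>2r$. Both cases contradict optimality. □

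*Setup costs.* Let $i<j$ be consecutive setups of the returned solution. In the iteration that fixes $y_j$, moving all of $x_j$ to period $i$ is not profitable. Hence $f\le(j-i)x_j\le2r(j-i)$ by (i). Summing, the total setup cost is at most $f+2rT$.

*Holding costs.* Let $i<j$ again be consecutive setups, now allowing $j=T+1$ when $i$ is the last one. Consider the iterations that fix some period $t$ with $i+g<t<j$. At most one of them has $a\le i+g$, because iterations fix disjoint intervals starting at $a$. Any other has $i+g<a<j$ and $y_a=0$. By (ii) its window has fewer than $\ell$ periods, so it reaches $T$ and the iteration is the last one.

Thus there are at most two such iterations, and by (i) each fixes fewer than $2r$ of these periods. It follows that $j-1-i\le g+4r$. The returned solution is optimal given its setups, so it serves each demand from the latest setup. The holding cost of each of the $T$ units is therefore at most
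$$\min\{T,\ f/\ell+6r\}\le\sqrt{Tf/\ell}+6r .$$

Adding setup and holding costs and using $r\le2\sqrt f$, we obtain
$$C^H\le f+\left(16+\sqrt{T/\ell}\right)T\sqrt f .$$

On the other hand, an order interval of $n$ periods costs at least $f+n(n-1)/2\ge n\sqrt f$. For $n=1$ this inequality follows from $f\ge1$, and for $n\ge2$ from $n(n-1)/2\ge n^2/4$ and $f+n^2/4\ge n\sqrt f$. Hence $C^*\ge\max\{f,T\sqrt f\}$, which gives the following result.

**Proposition 4** *On every ULS instance with time-invariant parameters $f,h,d>0$ and $c\ge0$, every Relax and Fix heuristic of Section 2.1 with windows of full length $\ell$, applied to the aggregated formulation with a tight or larger big M, satisfies*
$$\frac{C^H}{C^*}\le\sqrt{\frac T\ell}+17 .$$

## 5 Conclusion and future research

The unbounded ratio of Relax and Fix on the aggregated ULS formulation follows from one exchange. The production of an early second setup can be divided between period 1 and a relaxed period beyond the window, at a lower total cost. For time-invariant instances and windows of full length $\ell\le T$, the worst case ratio is $\Theta(\sqrt{T/\ell})$, whatever the overlap. In that setting it stays bounded exactly when the window covers at least a constant fraction of the horizon.

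We have not optimized the constants, and the upper bound does not address time-varying parameters. The exchange also relies on a relaxed setup costing only $f/M_t$ per unit. It would be useful to know how few valid inequalities must be added to the formulation to obtain a constant guarantee with short windows.
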